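# A Short Convergence Proof for Distributed Inverse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem of Liu and Zhu for distributed inverse constrained reinforcement learning (D-ICRL). The theorem states that the learners reach consensus and that, with $K$ inner iterations, their stationarity gap is asymptotically $O(1/\sqrt{\log K})$. We give a short, self-contained proof based on two observations: the inner error is in fact $O(1/\log K)$, and the non-convex outer objective has at most three stationary values. The gap bound is false exactly as printed, as we show by counterexamples. We prove it after correcting two formulas and making explicit two conditions on which the original argument relies.

## 1 Introduction

Inverse constrained reinforcement learning explains the behavior of experts by a reward function together with constraints. Liu and Zhu [1] study the case where the demonstrations are divided among learners who communicate over a network. Their D-ICRL algorithm fits the reward in an inner loop and the cost weights in an outer loop. Its analysis faces three challenges: (i) the inner objective is not strongly convex; (ii) no learner knows the global gradient; (iii) stopping the inner loop after $K$ iterations leaves a permanent bias in a non-convex outer iteration. The proof of Theorem 1 in [1] uses eleven lemmas and then invokes the convergence theorem of SONATA [2]. That theorem concerns exact gradients, so it does not cover the third challenge. This paper handles all three by elementary arguments.

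**Related works.** Paper [3] analyzes a different, single-loop algorithm for streaming demonstrations, and paper [4] studies decentralized bi-level optimization with a strongly convex inner problem. We know of no other proof of the theorem in [1].

Our treatment of the soft value function follows maximum causal entropy theory [5, 6]. For finite horizons, paper [7] shows that the kernel of its Hessian is independent of the parameter, and identifies the residual between the likelihood and the dual objective. We derive the discounted versions that we need. The averaging and tracking arguments are standard [2, 8, 9, 10].

Gradient methods with persistent errors are studied in [11, 12, 13]. Closest to our outer analysis is paper [12], where a bias $\delta$ yields an asymptotic gradient of order $\sqrt\delta$ for unconstrained real-analytic objectives. From [12, 13] we take the plan of first bounding the oscillation of the objective and then bounding the gradient. The second step is a classical crossing argument, as in [14]. Those two papers use Łojasiewicz-type inequalities for the first step. Here the required inequality follows directly from convexity.

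**Contribution statement.** First, we sharpen the inner rate of [1] from $O(1/\sqrt{\log K})$ to $O(1/\log K)$ by summing one scalar recursion. Second, we show that the outer objective is always within a constant multiple of the stationarity gap from one of three numbers. Third, we deduce both conclusions of the theorem, for the same networks and state-action spaces and a larger class of step sizes. No result of [1] and no external convergence theorem is used. Remarks 1–3 record where our statement must depart from the printed one, and Section 6 gives the counterexamples.

## 2 Model

This section recalls the setting of [1].

**Experts.** The experts act in a Markov game with joint state space $\mathcal S$, joint action space $\mathcal A$, transition kernel $P$, initial law $P_0$, and discount factor $\gamma\in(0,1)$. The spaces may be discrete or continuous. As in [1], the reference measure $da$ on $\mathcal A$ is finite. Rewards and costs are linear in bounded measurable features $\phi_r$ and $\phi_c$, concatenated over the experts. We write $\phi\triangleq(\phi_r,\phi_c)$.

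**Learners.** There are $N$ learners. Learner $v$ holds a set $\mathcal D^{[v]}$ of $m^{[v]}$ trajectories $\zeta^j=(s^j_t,a^j_t)_{t\ge0}$ and forms

$$\hat\mu^{[v]}\triangleq\frac1{m^{[v]}}\sum_{\zeta^j\in\mathcal D^{[v]}}\sum_{t\ge0}\gamma^t\phi(s^j_t,a^j_t).$$

The cost weight $\omega$, written $\omega_c$ in [1], ranges over a compact convex set $\Omega\subset\mathbb R^l$. In [1] this set is $\Omega_c\triangleq[0,1]^l$.

**Communication network.** The inner and outer loops use nonnegative weight matrices $W(k)$ and $\bar W(n)$, whose positive entries mark the communication links.

**Assumption 1.** *For some $B\ge1$, the links of any $B$ consecutive matrices $W(k)$ form a strongly connected graph.*

**Assumption 2.** *Every $W(k)$ is doubly stochastic. Its diagonal entries and all its other positive entries are at least a fixed $\epsilon\in(0,1)$.*

**Assumption 3.** *Every $\bar W(n)$ is doubly stochastic, with all entries at least a fixed $\bar\epsilon\in(0,1)$.*

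## 3 Notions and notations

**Soft Bellman policy.** Write $PV(s,a)\triangleq\int V(s')P(ds'|s,a)$. For a parameter $\theta=(\omega_r,z)$, define

$$Q_\theta=\theta^\top\phi+\gamma PV_\theta,\qquad V_\theta(s)=\log\int_{\mathcal A}e^{Q_\theta(s,a)}da,\qquad \pi_\theta=e^{Q_\theta-V_\theta}.\tag{1}$$

These equations have a unique bounded solution (Appendix A.2). Let

$$\Psi(\theta)\triangleq\int V_\theta\,dP_0,\qquad \mu(\theta)\triangleq E^{\pi_\theta}\sum_{t\ge0}\gamma^t\phi(S_t,A_t).$$

Let $H(\pi)\triangleq-E^\pi\sum_t\gamma^t\log\pi(A_t|S_t)$ be the causal entropy. Substituting $\theta^\top\phi=\log\pi_\theta+V_\theta-\gamma PV_\theta$ and telescoping gives, for every policy $\pi$,

$$H(\pi)+E^\pi\sum_t\gamma^t\theta^\top\phi=\Psi(\theta)-E^\pi\sum_t\gamma^t\log\frac{\pi}{\pi_\theta}\le\Psi(\theta),\tag{2}$$

with equality at $\pi_\theta$.

**Notations.** A subscript $c$ selects the cost coordinates. Given a compact set $X$ of cost weights, $C$ denotes a positive constant that may change between occurrences. It may depend on $X$, the data of Section 2, and the initial values and step-size constant of the inner loop. It never depends on $K$, the iteration indices, the point of $X$, or the initial values and step sizes of the outer loop.

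## 4 Problem formulation

For $\eta=(\omega_r,\lambda)$ with $\lambda\in\mathbb R$, define

$$L^{[v]}(\theta)\triangleq m^{[v]}\big(\Psi(\theta)-\theta^\top\hat\mu^{[v]}\big),\qquad G^{[v]}(\eta;\omega)\triangleq L^{[v]}(\omega_r,\lambda\omega),$$

and let $L\triangleq\sum_vL^{[v]}$ and $G\triangleq\sum_vG^{[v]}$. By (2), our $G^{[v]}$ is the weighted dual function written $m^{[v]}G^{[v]}$ in [1]. The bi-level problem is

$$\max_{\omega\in\Omega}\ F(\omega)\triangleq-G(\eta^*(\omega);\omega),\qquad\text{s.t.}\quad\eta^*(\omega)=\arg\min_\eta G(\eta;\omega).\tag{3}$$

Its objective is defined on the set

$$U\triangleq\{\omega\in\mathbb R^l:\ G(\cdot\,;\omega)\text{ has exactly one minimizer}\}.$$

**Remark 1.** Paper [1] writes the outer objective as a log-likelihood. Telescoping along the demonstrations gives

$$\sum_{j,t}\gamma^t\log\pi_\theta(a^j_t|s^j_t)=-L(\theta)+\sum_j\Big[\Psi(\theta)-V_\theta(s^j_0)+\sum_t\gamma^{t+1}\big(PV_\theta(s^j_t,a^j_t)-V_\theta(s^j_{t+1})\big)\Big].$$

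Call the pooled demonstrations *consistent* if their empirical state laws start at $P_0$ and evolve according to $P$. The last sum then vanishes, and $F$ is exactly the objective of [1]. The proof of Lemma 10 in [1] uses consistency without listing it as an assumption. Our results for (3) hold for arbitrary data, but reading them as results about the likelihood requires this identity (Section 6.2).

**Lemma 1.** *(i) The function $\Psi$ is smooth and convex, $\nabla\Psi=\mu$, and its gradient and Hessian are globally bounded. (ii) The set $U$ is open, and $\eta^*$ and $F$ are smooth on $U$. For $\omega\in U$, the matrix $\nabla^2_{\eta\eta}G(\eta;\omega)$ is positive definite at every $\eta$, and $\nabla F(\omega)=-\nabla_\omega G(\eta^*(\omega);\omega)$.*

As in [1], stationarity on $\Omega\cap U$ is measured by the gap

$$J(\omega)\triangleq\max_{w\in\Omega}\nabla F(\omega)^\top(w-\omega).$$

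Rescaling $\omega$ can be offset by rescaling $\lambda$. Hence $F(t\omega)=F(\omega)$ for $t>0$, and

$$\nabla F(\omega)^\top\omega=0.\tag{4}$$

## 5 Algorithm and convergence guarantee

This section recalls the two processes of D-ICRL and states our results. The proofs are in the Appendix.

**Inner process.** Fix $K\ge2$ and $\alpha(k)=\bar\alpha/(k+1)$ with $\bar\alpha>0$. Given $\omega$, the learners start from fixed values $\eta^{[v]}(0)$ and compute

$$\eta^{[v]}(k+1)=\sum_{v'}W^{[vv']}(k)\eta^{[v']}(k)-\alpha(k)\nabla_\eta G^{[v]}(\eta^{[v]}(k);\omega),\qquad\bar\eta^{[v]}(\omega)\triangleq\frac{\sum_{k<K}\alpha(k)\eta^{[v]}(k)}{\sum_{k<K}\alpha(k)}.\tag{5}$$

With $\bar\eta^{[v]}(\omega)=(\bar\omega_r,\bar\lambda)$, the local gradient approximation is

$$g^{[v]}(\omega)\triangleq-\nabla_\omega G^{[v]}(\bar\eta^{[v]}(\omega);\omega)=\bar\lambda\,m^{[v]}\big(\hat\mu^{[v]}_c-\mu_c(\bar\omega_r,\bar\lambda\omega)\big).\tag{6}$$

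We put $g\triangleq\sum_vg^{[v]}$.

**Outer process.** Starting from $\omega^{[v]}(0)\in\Omega$ and $y^{[v]}(0)=g^{[v]}(\omega^{[v]}(0))$, the learners iterate

$$\begin{aligned}
\tilde\omega^{[v]}(n)&=\mathrm{Project}_\Omega\big(\omega^{[v]}(n)+Ny^{[v]}(n)\big),\\
\omega^{[v]}(n+1)&=\sum_{v'}\bar W^{[vv']}(n)\big[(1-\beta(n))\,\omega^{[v']}(n)+\beta(n)\,\tilde\omega^{[v']}(n)\big],\\
y^{[v]}(n+1)&=\sum_{v'}\bar W^{[vv']}(n+1)\,y^{[v']}(n)+g^{[v]}(\omega^{[v]}(n+1))-g^{[v]}(\omega^{[v]}(n)).
\end{aligned}\tag{7}$$

**Remark 2.** Equations (5)–(7) are Algorithms 1 and 2 of [1] with two factors restored. The printed inner update omits the weights $m^{[v]}$ of the problem it is meant to solve. The printed closed form of (6) omits the chain-rule factor $\bar\lambda$, although Appendix B.5 of [1] defines it as a partial derivative. Without $\bar\lambda$ the theorem fails (Section 6.1(c)).

**Lemma 2.** *(Inner rate) Suppose Assumptions 1 and 2 hold and $X\subset U$ is compact. For all $\omega\in X$, all $v$, and all $K\ge2$,*

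$$\|\bar\eta^{[v]}(\omega)-\eta^*(\omega)\|\le\frac C{\log K},\qquad\|g(\omega)-\nabla F(\omega)\|\le\frac C{\log K}.$$

**Lemma 3.** *(Three values) For every compact $X\subset\Omega\cap U$ there is a set $Z$ of at most three numbers such that*

$$\operatorname{dist}(F(\omega),Z)\le CJ(\omega)\qquad\text{for all }\omega\in X.$$

**Theorem 1.** *(Consensus and convergence) Suppose Assumptions 1–3 hold, $\beta(n)\in(0,1)$, $\beta(n)\to0$, and $\sum_n\beta(n)=\infty$. Every run of (7) satisfies*

$$(\text{consensus}):\qquad\lim_{n\to\infty}\max_{v,v'}\|\omega^{[v]}(n)-\omega^{[v']}(n)\|=0.$$

*For every compact $X\subset\Omega\cap U$ there is a constant $\bar M$, independent of $K$, such that every run whose cost weights accumulate only in $X$ satisfies, for all $v$,*

$$(\text{convergence}):\qquad\limsup_{n\to\infty}J(\omega^{[v]}(n))\le\frac{\bar M}{\sqrt{\log K}}.$$

The condition $\sum_n\beta(n)^2<\infty$ of [1] implies $\beta(n)\to0$, so all step sizes of [1] are covered.

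The idea of the proof is as follows. With a gradient bias $\delta=O(1/\log K)$, the objective can eventually decrease only where $J=O(\delta)$. By Lemma 3 this confines its limiting oscillation to an interval of length $O(\delta)$. Each pass near a point with a large gap $J$ raises the objective by order $J^2$, so $J^2=O(\delta)$.

**Remark 3.** The argument in [1] proceeds as though $X=\Omega_c$ were admissible. Its Lemma 9 treats $\eta^*$ as continuous on $\Omega_c$ and asserts a uniform positive lower bound on $\nabla^2_{\eta\eta}G$. However, $G(\eta;0)$ does not depend on $\lambda$, so $0\notin U$. Moreover, $\partial^2_\lambda G=O(\|\omega\|^2)$. Sections 6.1(a) and (b) show that the condition involving $X$ cannot be deleted.

If the origin is the only weight at which the inner problem is ill-posed, Theorem 1 covers every run that stays away from it. Cutting off that corner of the box then removes the condition on the run.

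**Corollary 1.** *In Theorem 1, suppose $\Omega_c\setminus\{0\}\subset U$ and take $\Omega=\{\omega\in\Omega_c:\mathbf 1^\top\omega\ge1\}$. Both conclusions then hold for every run, with a single constant $\bar M$. This set represents the same policies as $\Omega_c\setminus\{0\}$, and its gap $J$ equals the gap computed over $\Omega_c$.*

## 6 Counterexamples

This section is not used in the proofs. All examples have $\gamma=1/2$, $\Omega=[0,1]^2$, and one learner, so Assumptions 1–3 hold and $y(n)=g(\omega(n))$. Let $\ell(t)\triangleq\log\int_0^1e^{ta}da$. Its derivative increases strictly from $0$ to $1$, with $\ell'(0)=1/2$. Define $\kappa>0$ by $\ell'(-\kappa)=1/4$.

### 6.1 One state

Take actions $(a_0,a_1,a_2)\in[0,1]^3$, features $\phi_r=a_0$ and $\phi_c=(a_1,a_2)$, and one demonstration that repeats $(1/2,p_1,p_2)$. The data are consistent, and

$$G(\eta;\omega)=2\ell(\omega_r)-\omega_r+2\sum_{i=1}^2\big(\ell(\lambda\omega_i)-p_i\lambda\omega_i\big).$$

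**(a) Assumptions 1–3 do not suffice for any algorithm.** Let $p=(0,1/4)$, which describes a deterministic expert obeying the hard constraint $a_1=0$. For $\omega\ne0$ and $\lambda>-\kappa$ we have $\partial_\lambda G>0$. Thus $\lambda^*\le-\kappa$ on $\Omega\cap U$. Taking $w=(1,0)$ in the definition of $J$ and using (4),

$$J(\omega)\ge\partial_1F(\omega)=2|\lambda^*|\,\ell'(\lambda^*\omega_1)\ge2|\lambda^*|\,\ell'(\lambda^*)\ge\kappa/2.$$

The last step holds because $s\,\ell'(-s)=1-s/(e^s-1)$ increases for $s>0$. So the gap is at least $\kappa/2$ wherever it is defined.

**(b) A run can collapse to the origin.** Let $p=(1/4,1/4)$, so that $\Omega\setminus\{0\}\subset U$. At $\omega=(t,0)$,

$$\lambda^*=-\kappa/t,\qquad\nabla F=(0,\kappa/(2t)),\qquad J=\kappa/(2t).$$

Given any $K$, take $\eta(0)=(0,3)$ and $\omega(0)=(t_0,0)$, where $t_0\in(0,1]$ and $2t_0\sum_{k<K}\alpha(k)\le1$. At $(t,0)$ with $t\le t_0$ we have $|\partial_\lambda G|\le2t$, so $\bar\lambda\ge2$. Both coordinates of $g$ are then at most $-1$, and the projection returns $0$. Therefore $\omega(n+1)=(1-\beta(n))\omega(n)$ and $J(\omega(n))\to\infty$.

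**(c) The factor $\bar\lambda$ is needed.** Keep $p=(1/4,1/4)$ and start from $\omega(0)=(1,0)$ and $\eta(0)=(0,-\kappa)$. The inner process stays at its minimizer. Without $\bar\lambda$, the direction (6) is $(0,-1/2)$, and the projection cancels it. For every $K$ the run is constant, with $J=\kappa/2$.

### 6.2 Two absorbing states

Let $P_0$ be uniform on two absorbing states. Take actions $(a_0,a_1)\in[0,1]^2$, with $\phi_r=a_0$ and $\phi_{c,i}=a_1\mathbb 1\{s=i\}$. One demonstration repeats $(1/2,1/2)$ in state 1, and three repeat $(1/2,1/6)$ in state 2. These data are not consistent. We have

$$L=8\ell(\omega_r)-4\omega_r+\sum_{i=1}^2\big(4\ell(z_i)-z_i\big),\qquad\text{log-likelihood}=-L+2\ell(z_1)-2\ell(z_2).$$

Since $\nabla L(0,-\kappa,-\kappa)=0$, the run from $\omega(0)=(1,1)$ and $\eta(0)=(0,-\kappa)$ is constant for every $K$. At this weight the gradient of the outer log-likelihood is $(-\kappa/2,\kappa/2)$, so its gap is $\kappa/2$.

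## 7 Discussion and future work

The guarantee for D-ICRL follows from averaging, one contraction estimate, and the convexity of $L$. The condition that the run stay where the inner problem is well-posed is a real restriction: when the demonstrations obey a hard constraint exactly, the optimal multiplier at the true cost weight may be infinite. Two questions remain: (i) which additional conditions give a bound near such weights; (ii) whether the outer bound can be improved to $O(1/\log K)$.

## References

[1] S. Liu and M. Zhu, "Distributed inverse constrained reinforcement learning for multi-agent systems," in *Advances in Neural Information Processing Systems*, 2022.

[2] G. Scutari and Y. Sun, "Distributed nonconvex constrained optimization over time-varying digraphs," *Mathematical Programming*, vol. 176, pp. 497–544, 2019.

[3] S. Liu and M. Zhu, "Learning multi-agent behaviors from distributed and streaming demonstrations," in *Advances in Neural Information Processing Systems*, 2023.

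[4] X. Chen, M. Huang, and S. Ma, "Decentralized bilevel optimization," arXiv:2206.05670, 2022.

[5] B. D. Ziebart, J. A. Bagnell, and A. K. Dey, "Modeling interaction via the principle of maximum causal entropy," in *International Conference on Machine Learning*, pp. 1255–1262, 2010.

[6] Z. Zhou, M. Bloem, and N. Bambos, "Infinite time horizon maximum causal entropy inverse reinforcement learning," *IEEE Transactions on Automatic Control*, vol. 63, no. 9, pp. 2787–2802, 2018.

[7] A. Schlaginhaufen and M. Kamgarpour, "Fast rates for inverse reinforcement learning," arXiv:2605.14599, 2026.

[8] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[9] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, pp. 322–329, 2010.

[10] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, no. 2, pp. 120–136, 2016.

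[11] M. V. Solodov and S. K. Zavriev, "Error stability properties of generalized gradient-type algorithms," *Journal of Optimization Theory and Applications*, vol. 98, pp. 663–680, 1998.

[12] V. B. Tadić and A. Doucet, "Asymptotic bias of stochastic gradient search," arXiv:1709.00291, 2017.

[13] J. Bolte, T. Le, É. Moulines, and E. Pauwels, "Inexact subgradient methods for semialgebraic functions," arXiv:2404.19517, 2024.

[14] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM Journal on Optimization*, vol. 10, no. 3, pp. 627–642, 2000.

## A Appendix: proof

Subsection A.1 proves the averaging estimate, subsections A.2–A.4 prove Lemmas 1–3, and subsections A.5 and A.6 prove the theorem and its corollary.

### A.1 Preliminary results

**Lemma 4.** *Under Assumptions 1 and 2, let*

$$z^{[v]}(k+1)=\sum_{v'}W^{[vv']}(k)z^{[v']}(k)+p^{[v]}(k),\qquad\Delta(k)\triangleq\max_{v,v'}\|z^{[v]}(k)-z^{[v']}(k)\|.$$

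*There is $q\in(0,1)$, depending only on $N$, $B$, and $\epsilon$, such that*

$$\Delta(k)\le Cq^k\Delta(0)+C\sum_{j<k}q^{k-j}\max_v\|p^{[v]}(j)\|.$$

*In particular, if the perturbations are $o(1)$ or $O(1/(k+1))$, then so is $\Delta(k)$.*

*Proof.* Follow one column of a product of consecutive matrices as new factors are added on the left. Its set of positive entries never shrinks, because the diagonals are positive. By Assumption 1, this set grows within every $B$ steps until it is full. Hence a product of $NB$ consecutive matrices has all entries at least $\epsilon^{NB}$.

A stochastic matrix does not increase the diameter of a family of vectors. If one of its columns is bounded below by $\epsilon^{NB}$, all outputs share that portion of one input, so the diameter is multiplied by at most $1-\epsilon^{NB}$. Apply this to the initial values and to each perturbation, with $q^{NB}=1-\epsilon^{NB}$. ∎

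The lemma also applies to $\bar W$, which satisfies Assumptions 1 and 2 with $B=1$.

### A.2 Proof of Lemma 1

(i) Consider the map $(\theta,V)\mapsto\log\int\exp(\theta^\top\phi+\gamma PV)\,da$, with $V$ in the Banach space of bounded measurable functions. It is smooth, being composed of bounded linear maps, the exponential, and the logarithm of a function bounded away from zero. Its derivative in $V$ is $\gamma$ times a Markov operator. It is therefore a contraction in $V$, and its unique fixed point $V_\theta$ is smooth in $\theta$ by the implicit function theorem.

Let dots denote derivatives at $\theta$ in a direction $u$. Differentiating (1) gives

$$\dot Q=u^\top\phi+\gamma P\dot V,\qquad\dot V=\int\pi_\theta\dot Q\,da,\qquad\ddot V=\int\pi_\theta\big[(\dot Q-\dot V)^2+\gamma P\ddot V\big]da.$$

Iterating these equations shows that $|\dot Q|,|\dot V|\le\|u\|\sup\|\phi\|/(1-\gamma)$ and that

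$$u^\top\nabla\Psi(\theta)=u^\top\mu(\theta),\qquad u^\top\nabla^2\Psi(\theta)u=E^{\pi_\theta}\sum_t\gamma^t\big(\dot Q(S_t,A_t)-\dot V(S_t)\big)^2.\tag{8}$$

This proves (i).

(ii) Let $\omega\in U$. Suppose $w^\top\nabla^2_{\eta\eta}G(\eta;\omega)w=0$ for some $\eta$ and some $w=(w_r,w_\lambda)\ne0$. Apply (8) at $\theta=(\omega_r,\lambda\omega)$ with $u=(w_r,w_\lambda\omega)$. It shows that $u^\top\phi=\dot V-\gamma P\dot V$ almost surely at every time under $\pi_\theta$.

All soft Bellman policies have positive densities, so their finite-horizon trajectory laws have the same null sets. The identity therefore holds, with the same function $\dot V$, under every $\pi_{\theta'}$. Telescoping gives $u^\top\mu(\theta')=\int\dot V\,dP_0$ for all $\theta'$. Thus the derivative of $G(\cdot\,;\omega)$ in direction $w$ is constant. It vanishes at $\eta^*(\omega)$, so $\eta^*(\omega)+w$ is a second minimizer, a contradiction.

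The Hessian is therefore positive definite. The implicit function theorem extends the solution of $\nabla_\eta G=0$ smoothly to nearby weights. Its Hessian remains positive definite, so by convexity it is the unique minimizer. The formula for $\nabla F$ follows from the chain rule and $\nabla_\eta G=0$. ∎

### A.3 Proof of Lemma 2

Continue (5) for all $k$. Every estimate below is uniform in $\omega\in X$. By Lemma 1, each $\nabla_\eta G^{[v]}$ is bounded and Lipschitz in $\eta$. Lemma 4 then shows that each $\eta^{[v]}(k)$ is within $C\alpha(k)$ of the learners' mean.

Write this mean as $\eta^*+e_k$. Averaging (5) and using double stochasticity,

$$e_{k+1}=(I-\alpha(k)H_k)e_k+O(\alpha(k)^2),\qquad H_k\triangleq\frac1N\int_0^1\nabla^2_{\eta\eta}G(\eta^*+te_k;\omega)\,dt.$$

Since $0\preceq H_k\preceq CI$, there is a fixed $k_0$ such that $0\preceq\alpha(k)H_k\preceq I$ for $k\ge k_0$. The first $k_0$ steps are bounded and $\sum_k\alpha(k)^2<\infty$, so $\sup_k\|e_k\|\le C$.

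The Hessians in $H_k$ are thus evaluated on a fixed compact set, where they are positive definite by Lemma 1. Hence $H_k\succeq\tau I$ for a fixed $\tau>0$, and

$$\|e_{k+1}\|\le(1-\tau\alpha(k))\|e_k\|+C\alpha(k)^2\qquad(k\ge k_0).$$

Summing gives $\sum_k\alpha(k)\|e_k\|\le C$, and hence $\sum_k\alpha(k)\|\eta^{[v]}(k)-\eta^*\|\le C$. Dividing by $\sum_{k<K}\alpha(k)\ge\bar\alpha\log K$ proves the first bound. The second follows from (6) and Lemma 1(ii), because $\nabla_\omega G^{[v]}$ is Lipschitz on bounded sets. ∎

### A.4 Proof of Lemma 3

Let $Z$ consist of

$$F_0\triangleq-\inf_{\omega_r}L(\omega_r,0),\qquad F_\pm\triangleq\max\{F(\omega):\omega\in X,\ \pm\lambda^*(\omega)\ge0\},$$

omitting a maximum over an empty set. Fix $\omega\in X$, write $\eta^*(\omega)=(\omega_r,\lambda)$ and $\theta=(\omega_r,\lambda\omega)$, and choose a sign $\sigma$ with $\sigma\lambda\ge0$. The inner problem allows a zero multiplier, and $L$ is Lipschitz. So $F_0$ is finite and

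$$0\le F(\omega)-F_0\le L(\omega_r,0)-L(\omega_r,\lambda\omega)\le C|\lambda|.\tag{9}$$

Put $b\triangleq-\nabla_zL(\theta)$. Inner optimality gives $\nabla_{\omega_r}L(\theta)=0$ and $b^\top\omega=0$, and Lemma 1 gives $\nabla F(\omega)=\lambda b$. Let $\omega'$ be a maximizer in the definition of $F_\sigma$, with corresponding $\lambda'$ and $\theta'$. By convexity,

$$0\le F_\sigma-F(\omega)=L(\theta)-L(\theta')\le\nabla L(\theta)^\top(\theta-\theta')=\lambda'b^\top(\omega'-\omega).$$

Since $\lambda\lambda'\ge0$, we have $|\lambda|\lambda'=|\lambda'|\lambda$. Multiplying by $|\lambda|$ therefore gives $|\lambda|(F_\sigma-F(\omega))\le|\lambda'|J(\omega)$. Together with (9),

$$\big(F(\omega)-F_0\big)\big(F_\sigma-F(\omega)\big)\le CJ(\omega).$$

The two factors are nonnegative, and their sum is the constant $F_\sigma-F_0$. If this constant is zero, then $F(\omega)\in Z$. Otherwise the larger factor is at least half of it, so the smaller is at most $2CJ(\omega)/(F_\sigma-F_0)$. ∎

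### A.5 Proof of Theorem 1

Fix $K$ and a run, and put $x_n\triangleq\frac1N\sum_v\omega^{[v]}(n)$. The terms $o(1)$ below refer to $n\to\infty$ along this run.

**Step (i): consensus and tracking.** All cost weights remain in $\Omega$, so their update is an averaging step with an $O(\beta(n))$ perturbation. Lemma 4 gives consensus. Also $x_{n+1}-x_n\to0$, and thus $\omega^{[v]}(n+1)-\omega^{[v]}(n)\to0$.

Each $g^{[v]}$ is a finite composition of smooth maps, so it is uniformly continuous on $\Omega$. The perturbations in the update of $y^{[v]}$ therefore vanish, and the $y^{[v]}$ reach consensus by Lemma 4. By induction, $\sum_vy^{[v]}(n)=\sum_vg^{[v]}(\omega^{[v]}(n))$. Hence $Ny^{[v]}(n)=g(x_n)+o(1)$. Averaging (7) and using that projection is nonexpansive,

$$x_{n+1}=x_n+\beta(n)\big(d_n+o(1)\big),\qquad d_n\triangleq\mathrm{Project}_\Omega\big(x_n+g(x_n)\big)-x_n.\tag{10}$$

**Step (ii): ascent where the gap is large.** Since $U$ is open, we may enlarge $X$ to a fixed compact neighborhood relative to $\Omega$ that still lies in $U$. Then $x_n$ and all $\omega^{[v]}(n)$ eventually lie in $X$. By Lemma 2, $\|g-\nabla F\|\le\delta\triangleq C/\log K$ on $X$. In particular, $\|g\|\le C$ on $X$.

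The projection satisfies

$$(g(x_n)-d_n)^\top(w-x_n-d_n)\le0\qquad\text{for all }w\in\Omega.$$

Taking $w=x_n$ gives $g(x_n)^\top d_n\ge\|d_n\|^2$. For general $w$, it gives $g(x_n)^\top(w-x_n)\le(\|g(x_n)\|+\operatorname{diam}\Omega)\|d_n\|$. Thus there is $c>0$, independent of $K$ and of the run, such that for $x_n\in X$,

$$\nabla F(x_n)^\top d_n\ge\|d_n\|(\|d_n\|-\delta),\qquad J(x_n)\le c(\|d_n\|+\delta).$$

If $J(x_n)\ge3c\delta$, then $\|d_n\|\ge2\delta$, and so $\|d_n\|-\delta\ge(\|d_n\|+\delta)/3\ge J(x_n)/(3c)$. Moreover, (10) and Taylor's formula give

$$F(x_{n+1})-F(x_n)=\beta(n)\big(\nabla F(x_n)^\top d_n+o(1)\big).$$

Because $\delta>0$ is fixed, the $o(1)$ terms can be absorbed. For all large $n$ with $J(x_n)\ge3c\delta$, we obtain

$$\|x_{n+1}-x_n\|\ge\delta\beta(n),\qquad F(x_{n+1})-F(x_n)\ge\frac{J(x_n)}{4c}\|x_{n+1}-x_n\|.\tag{11}$$

**Step (iii): the objective oscillates by $O(\delta)$.** Let $\mathcal I$ be the open interval between $\liminf F(x_n)$ and $\limsup F(x_n)$. For each $t\in\mathcal I$, there are infinitely many $n$ with $F(x_n)\ge t>F(x_{n+1})$. Along these indices $F(x_n)\to t$, since the increments vanish. Also $J(x_n)<3c\delta$ eventually along them, by (11).

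Lemma 3 now gives $\operatorname{dist}(t,Z)\le C\delta$. So $\mathcal I$ is covered by three intervals of length $2C\delta$, and

$$\limsup_nF(x_n)-\liminf_nF(x_n)\le C\delta.\tag{12}$$

**Step (iv): the gap is $O(\sqrt\delta)$.** Let $x$ be an accumulation point of $(x_n)$, and suppose $a\triangleq J(x)>6c\delta$. Since $\nabla F$ is Lipschitz on $X$ and $\Omega$ is bounded, $J$ is Lipschitz on $X$, with some constant $\Lambda>0$. Hence $J\ge a/2>3c\delta$ at all points of $X$ in the ball of radius $\rho\triangleq a/(2\Lambda)$ about $x$.

The sequence cannot eventually remain in this ball, since (11) and $\sum_n\beta(n)=\infty$ would then give $F(x_n)\to\infty$. Take a large $n$ with $x_n$ in the ball, and let $n'$ be the first later index outside it. Summing (11),

$$F(x_{n'})-F(x_n)\ge\frac a{8c}\|x_{n'}-x_n\|\ge\frac a{8c}\big(\rho-\|x_n-x\|\big).$$

Letting $x_n\to x$ along a subsequence and using (12) gives $a^2/(16c\Lambda)\le C\delta$.

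Every accumulation point therefore satisfies $J(x)\le\max\{6c\delta,C\sqrt\delta\}$. Since $K\ge2$, this is at most $\bar M/\sqrt{\log K}$, with $\bar M$ independent of $K$ and of the run. By consensus, each $(\omega^{[v]}(n))$ has the same accumulation points as $(x_n)$. Continuity of $J$ on $X$ completes the proof. ∎

### A.6 Proof of Corollary 1

Apply Theorem 1 with $X=\Omega$. For nonzero $\omega\in\Omega_c$, the weight $\omega/\|\omega\|_\infty$ lies in $\Omega$ and gives the same optimal parameter $(\omega_r^*,\lambda^*\omega)$, hence the same policy.

For $\omega\in\Omega$, equation (4) reduces either gap to the maximum of $\nabla F(\omega)^\top w$. Over $\Omega_c$, this maximum is attained at a vertex. Every nonzero vertex belongs to $\Omega$, and the value at the zero vertex is also attained at $w=\omega$. The two gaps therefore agree. ∎
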